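\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[a4paper,margin=30mm]{geometry}

\newcommand{\aA}{\mathcal{A}}
\newcommand{\aB}{\mathcal{B}}
\newcommand{\sA}{\mathbf{A}}
\newcommand{\sB}{\mathbf{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Vector}{\mathsf{Vector}}
\newcommand{\Multiset}{\mathsf{Multiset}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\Broadcast}{\mathsf{Broadcast}}
\newcommand{\Podd}{\Pi_{\mathrm{odd}}}
\DeclareMathOperator{\odd}{odd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setenumerate{label={\normalfont(\alph*)}}

\begin{document}

\begin{center}
{\Large\textbf{A Logarithmic Price for Set Reception\\ in Port-Numbered Networks}\par}
\end{center}
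\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
This work determines how much time an anonymous network loses when each node sees only the \emph{set} of its incoming messages. We consider deterministic algorithms with numbered output ports and messages of unrestricted size. Hella et al.\ showed that multiplicities and input ports can be simulated with $O(\Delta)$ additional rounds, where $\Delta$ is the maximum degree, and Lempi\"ainen showed that this is optimal as a function of $\Delta$. As a function of the number of nodes $n$, these results leave the overhead anywhere between $\Omega(\log n/\log\log n)$ and $O(n)$.

We prove that it is $\Theta(\log n)$. More generally, on graphs with at most $n$ nodes, maximum degree at most $\Delta$, and degeneracy at most $\alpha$, the overhead is
\[
  \min\Bigl\{\Delta,\ \frac{\log n}{\log(2+(\log n)/\alpha)}\Bigr\},
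\]
up to absolute multiplicative and additive constants. For every fixed $\alpha$ and unrestricted degrees it is $(1+o(1))\log n/\log\log n$. One simulation, which knows neither $n$ nor $\alpha$, attains all of these bounds. The lower bounds hold for a problem that takes one round if nodes can count. We also show that in $2r$ rounds a node can estimate its number of odd-degree neighbours within a factor $\Delta^{1/r}$, and in the worst case not within any factor below $\Delta^{1/r}-2$.

\section{Introduction}

We study the time needed to simulate one variant of the port-numbering model in a weaker variant, in which identical messages merge on arrival. We give matching upper and lower bounds in terms of the size, the maximum degree, and the degeneracy of the network. The models are those of Hella et al.~\cite{hella}, and we begin by recalling them.

\subsection{State Machines and Port Numberings}

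Write $[k]=\{1,\dotsc,k\}$. Logarithms are to base $2$. Let $\F(\Delta)$ be the family of finite simple graphs of maximum degree at most $\Delta$. In a \emph{port numbering} of such a graph, every node $v$ numbers its neighbours with $[\deg(v)]$ twice: once by \emph{output ports} and once by \emph{input ports}. The two numberings need not agree. We write $\pi(u,v)$ for the output port of $u$ that leads to $v$.

All nodes run the same deterministic state machine, whose initial state depends only on the degree of the node. In round $t=1,2,\dotsc$, a node sends through each output port $i$ a message determined by its state and by $i$. It then receives the messages of its neighbours and changes its state. \emph{Time} $t$ is the end of round $t$. Some states are \emph{stopping states}. A node that enters one remains in it, has it as its output, and from then on sends only the symbol $m_0$, which stands for silence. A node that has not stopped is \emph{running}. Neither the size of messages nor local computation is restricted.

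\subsection{Algorithm Classes}

A $\Vector$ machine receives its messages in the order of its input ports. A $\Multiset$ machine receives them without this order, and a $\Set$ machine also loses their multiplicities. A $\Broadcast$ machine must send one and the same message through all of its ports.

An \emph{algorithm} of a given class is a sequence $\sA=(\aA_1,\aA_2,\dotsc)$ of machines of that class, where $\aA_\Delta$ is used on $\F(\Delta)$. Thus the nodes know a bound on the degrees, but nothing about the number of nodes.

\subsection{Graph Problems}

A \emph{graph problem} $\Pi$ specifies for each graph the admissible assignments of outputs to its nodes, with outputs from a fixed finite set. An algorithm \emph{solves} $\Pi$ if, for every $\Delta$, every $G\in\F(\Delta)$, and every port numbering, all nodes stop with an admissible assignment.

Let $\odd(v)$ be the number of neighbours of $v$ that have odd degree. In the problem $\Podd$, taken from \cite[Theorem~13]{hella}, each node $v$ has to output $\odd(v)\bmod 2$. One round suffices for this in $\Multiset\cap\Broadcast$, and hence in $\Vector$.

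\subsection{Simulation Overhead}

A graph has \emph{degeneracy} at most $\alpha$ if its nodes can be ordered so that each has at most $\alpha$ earlier neighbours. Any $s$ nodes then span at most $\alpha s$ edges. For forests we can take $\alpha=1$, and for planar graphs $\alpha=5$.

For integers $n\ge2$ and $\Delta,\alpha\ge1$, let $\F(n,\Delta,\alpha)$ consist of the graphs in $\F(\Delta)$ with at most $n$ nodes and degeneracy at most $\alpha$. Let $T_\sA(n,\Delta,\alpha)$ be the largest running time of $\aA_\Delta$ on these graphs, over all port numberings. The \emph{overhead} $\tau(n,\Delta,\alpha)$ is the least integer $\tau\ge0$ with the following property: whenever a $\Vector$ algorithm $\sA$ solves a graph problem, some $\Set$ algorithm $\sB$ solves the same problem with
\[
  T_\sB(n,\Delta,\alpha)\le T_\sA(n,\Delta,\alpha)+\tau .
\]
Setting $\Delta=n$ or $\alpha=n$ removes the corresponding restriction.

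\section{Contributions}

Our main result determines the overhead for all values of the three parameters. Define
\[
  \lambda=\lambda(n,\Delta,\alpha)=\min\Bigl\{\Delta,\ \frac{\log n}{\log(2+(\log n)/\alpha)}\Bigr\}.
\]
We prove that
\begin{equation}\label{eq:main}
  \lfloor\lambda/9\rfloor\ \le\ \tau(n,\Delta,\alpha)\ \le\ 50\lambda+3 .
\end{equation}
With no restriction on the degeneracy, the overhead therefore grows with $\Delta$ only until $\Delta$ reaches about $\log n$. In two cases we obtain better constants:
\begin{gather}
  1.26\log n-4\ \le\ \tau(n,n,n)\ \le\ 2.47\log n+3, \label{eq:general}\\
  \tau(n,n,\alpha)=(1+o(1))\,\frac{\log n}{\log\log n}\quad\text{for every fixed $\alpha$.} \label{eq:sparse}
\end{gather}
The lower bound in \eqref{eq:sparse} uses trees, so the same asymptotics hold for trees and for planar graphs. Table~\ref{tab:summary} compares these bounds with what was known.

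\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Graphs on $n$ nodes & Lower bound \cite{lempiainen} & Upper bound \cite{hella} & This work\\
\midrule
all graphs & $\Omega\bigl(\frac{\log n}{\log\log n}\bigr)$ & $O(n)$ & $\Theta(\log n)$\\ \addlinespace
degree at most $\Delta$ & $\Omega\bigl(\min\{\Delta,\frac{\log n}{\log\log n}\}\bigr)$ & $O(\Delta)$ & $\Theta(\min\{\Delta,\log n\})$\\ \addlinespace
trees, planar graphs & $\Omega\bigl(\frac{\log n}{\log\log n}\bigr)$ & $O(n)$ & $(1+o(1))\frac{\log n}{\log\log n}$\\
\bottomrule
\end{tabular}
\caption{The overhead of simulating $\Vector$ in $\Set$, for large $n$ and $\Delta$.}\label{tab:summary}
\end{table}

The proofs give somewhat more than the definition of $\tau$ asks for.
\begin{enumerate}
\item All three upper bounds come from a single simulation. It uses neither $n$ nor $\alpha$, and the nodes decide locally when to stop.
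\item All three lower bounds hold for $\Podd$, and they apply to machines designed for the given $n$, $\Delta$, and $\alpha$. Hence \eqref{eq:main}--\eqref{eq:sparse} remain true if we only have to simulate $\Multiset$ algorithms, or even $\Multiset\cap\Broadcast$ algorithms.
\item The lower bound in \eqref{eq:general} holds on graphs of diameter at most $4$.
\end{enumerate}

Our second result describes what can be done in less time. The best factor within which a $\Set$ machine for $\F(\Delta)$ can estimate $\odd(v)$ in $2r$ rounds lies between $\Delta^{1/r}-2$ and $\Delta^{1/r}$ (Theorem~\ref{thm:estimate}). Finally, we translate \eqref{eq:main} into bounds on the modal depth needed to eliminate graded modalities (Corollary~\ref{cor:logic}).

\section{Motivation and Related Work}

\subsection{Weak Models}

Hella et al.~\cite{hella} classified seven variants of the port-numbering model of Angluin~\cite{angluin}. Their main technical result is that $\Set$ simulates $\Multiset$ with $O(\Delta)$ additional rounds \cite[Theorem~4]{hella}. They also show that $\Multiset$ simulates $\Vector$ with no additional rounds \cite[Theorem~8]{hella}.

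The work closest to ours is that of Lempi\"ainen~\cite{lempiainen}. He constructed networks in which a node receives identical messages from two neighbours for $2\Delta-2$ rounds, and a one-round $\Multiset$ problem that needs $\Omega(\Delta)$ rounds in $\Set$. This settles the order of the overhead when $\Delta$ is the only parameter. However, his networks are trees whose degree and depth are both $\Theta(\Delta)$, so they have $\Delta^{\Theta(\Delta)}$ nodes.

Distributed running times are commonly measured in terms of $n$, and on dense graphs an overhead of $O(\Delta)$ would turn a fast algorithm into a linear-time one. Our results show that this never has to happen. In particular, $\Set$ and $\Vector$ algorithms solve the same problems in $O(\log n)$ rounds, with no assumption on the degrees. They also show that trees are not the hardest instances.

Random graphs behave differently. Rybicki, Verbitsky, and Zhukovskii~\cite{rybicki} showed that, on sufficiently dense random graphs, one round of $\Set\cap\Broadcast$ asymptotically almost surely produces unique identifiers. All of our bounds concern the worst case.

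\subsection{Views and Techniques}

Yamashita and Kameda~\cite{yamashita} introduced views of nodes in port-numbered networks and compared the sizes of their equivalence classes. Hendrickx~\cite{hendrickx} used class sizes to show that views stabilise at depth $O(\mathrm{diam}\cdot\log(2n/\mathrm{diam}))$. Dereniowski, Kosowski, and Paj\k{a}k~\cite{dereniowski} proved a matching lower bound, with networks in which a node learns its address one digit at a time. We borrow both ideas, in Sections~\ref{ssec:duplicates} and~\ref{ssec:dense} respectively. Those works assume that a node can tell its neighbours apart from the start. Here that is the task to be solved, and the bounds do not involve the diameter.

Lemma~\ref{lem:step}(c) is a form of the counting step in \cite[Lemma~5]{hella}. The idea of raising the degree in order to supply a missing port number, used in Section~\ref{ssec:templates}, is present in Lempi\"ainen's trees. What is new there is that each such step multiplies the size by only a constant. Describing a network as a lift of a small graph with loops is standard~\cite{boldi}, and our simulation paces itself like Awerbuch's synchroniser~\cite{awerbuch}.

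\section{The Upper Bound}

Let $\rho=1.3247\ldots$ be the real root of $\rho^3=\rho+1$. Let $R^*=R^*(n,\Delta,\alpha)$ be the largest positive integer $R$ that satisfies
\begin{equation}\label{eq:three}
  R\le2\Delta-2,\qquad \rho^R\le n,\qquad \Bigl(\frac{R}{22\alpha}\Bigr)^R\le n,
\end{equation}
and let $R^*=0$ if there is none.

\begin{theorem}\label{thm:upper}
Let $\sA$ be a $\Vector$ algorithm that solves a graph problem $\Pi$. There is a $\Set$ algorithm $\sB$ that solves $\Pi$ and satisfies, for all $n$, $\Delta$, and $\alpha$,
\[
  T_\sB(n,\Delta,\alpha)\le T_\sA(n,\Delta,\alpha)+R^*(n,\Delta,\alpha)+3 .
\]
\end{theorem}

We first bound the number of rounds in which a node can receive duplicate messages. We then turn this bound into an algorithm.

\subsection{How Long Duplicates Can Last}\label{ssec:duplicates}

A $\Set$ machine is a \emph{full-information} machine if the state of a running node $z$ at time $t$ is its \emph{history} $h_t(z)$, and the node sends $(h_t(z),i)$ through port $i$ in round $t+1$. Here
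\[
  h_0(z)=\deg(z),\qquad h_{t+1}(z)=\bigl(h_t(z),M_{t+1}(z)\bigr),
\]
and $M_{t+1}(z)$ is the set of messages other than $m_0$ that reach $z$ in round $t+1$. Such machines differ only in when they stop and what they output. For the analysis we continue the recursion after $z$ has stopped. Note that $h_t(z)$ determines all earlier histories of $z$, and hence whether $z$ is running at time $t$. If no node ever stops, we call the history the \emph{view} and denote it by $\beta_t(z)$.

Fix an execution of a full-information machine. Let $[z]_t$ be the set of nodes that have the same history as $z$ at time $t$. For adjacent nodes $x$ and $y$, let $N_t(x,y)$ be the set of neighbours of $x$ in $[y]_t$, and put
\[
  d_t(x,y)=|N_t(x,y)|,\qquad f_t(x,y)=\bigl|\{\pi(y',x):y'\in N_t(x,y)\}\bigr| .
\]
If $y$ is running, then in round $t+1$ the class $[y]_t$ sends $d_t(x,y)$ messages to $x$, and $f_t(x,y)$ of them are distinct. Clearly $1\le f_t(x,y)\le d_t(x,y)$.

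\begin{lemma}\label{lem:step}
Let $x$ and $y$ be adjacent, and let $y$ be running at time $t$. Then
\begin{enumerate}[noitemsep]
\item $|[x]_{t+1}|\le|[y]_t|$,
\item each node of $[x]_{t+1}$ has at least $f_t(x,y)$ neighbours in $[y]_t$,
\item $d_{t+1}(y,x)\le f_t(x,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be the set of numbers $i$ with $(h_t(y),i)\in M_{t+1}(x)$. Then $|P|=f_t(x,y)$, and every $x'\in[x]_{t+1}$ gives the same set $P$. So for each $i\in P$ and each such $x'$, some node of $[y]_t$ reaches $x'$ through port $i$. Different values of $i$ give different neighbours of $x'$, which proves (b). For a fixed $i$, different nodes $x'$ give different senders, because a port leads to only one node. This proves (a). Finally, the ports of $y$ that lead into $[x]_{t+1}$ are distinct members of $P$, which proves (c).
\end{proof}

The next lemma is the heart of the upper bound. As long as a duplicate persists, the classes of the sender and the receiver have to keep splitting. By Lemma~\ref{lem:step}(a), a piece that splits off cannot be small.

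\begin{lemma}\label{lem:duplicates}
Consider a full-information machine on a graph in $\F(n,\Delta,\alpha)$. Suppose that a node $v$ receives the same message from two distinct neighbours in round $R\ge1$, and that all nodes within distance $2$ of $v$ are running at time $R+1$. Then $R$ satisfies \eqref{eq:three}.
\end{lemma}

\begin{proof}
Let $u$ and $w$ be the two neighbours. Then $\pi(u,v)=\pi(w,v)$, and $w\in[u]_t$ for all $t\le R-1$. Set $z_t=u$ if $R-t$ is odd and $z_t=v$ otherwise. Write
\[
  S_t=[z_t]_t,\qquad n_t=|S_t|,\qquad d_t=d_t(z_{t+1},z_t),\qquad f_t=f_t(z_{t+1},z_t).
\]
We have $S_{t+2}\subseteq S_t$. Every use of Lemma~\ref{lem:step} below concerns a time at most $R+1$ and a sender within distance $2$ of $v$.

\emph{Degree.} By Lemma~\ref{lem:step}(c), $d_{t+1}\le f_t\le d_t$ for $t\le R$. If $z_t=u$ and $t\le R-1$, the pair $u,w$ shows that $f_t<d_t$. For each $t\le R-1$, this applies either to $t$ or to $t+1$. Therefore
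\begin{equation}\label{eq:drop}
  d_{t+2}<d_t\qquad(0\le t\le R-1).
\end{equation}
Since $d_R,d_{R+1}\ge1$, it follows that
\begin{equation}\label{eq:deg}
  d_t\ge1+(R-t)/2\qquad(0\le t\le R).
\end{equation}
As $d_0\le\Delta$, we get $R\le2\Delta-2$.

\emph{Size.} Let $0\le t\le R-1$. By \eqref{eq:drop}, the node $z_{t+1}=z_{t+3}$ has a neighbour $y\in S_t\setminus S_{t+2}$. The whole class $[y]_{t+2}$ lies in $S_t\setminus S_{t+2}$. Lemma~\ref{lem:step}(a), applied to $z_{t+3}$ and $y$ at time $t+2$, shows that this class has at least $n_{t+3}$ nodes. Hence
\[
  n_t\ge n_{t+2}+n_{t+3}.
\]
Since $n_R,n_{R+1},n_{R+2}\ge1$, downward induction gives $n_t\ge\rho^{R-t}$. Thus $n\ge n_0\ge\rho^R$.

\emph{Degeneracy.} Again let $0\le t\le R-1$. By Lemma~\ref{lem:step}(b), the set $S_t\cup S_{t+1}$ spans at least $n_{t+1}f_t/2$ edges; the factor $1/2$ allows for the two classes to overlap. By Lemma~\ref{lem:step}(a), this set has at most $2n_t$ nodes, so it spans at most $2\alpha n_t$ edges. By \eqref{eq:deg} we have $f_t\ge d_{t+1}\ge(R-t+1)/2$. Therefore $n_t\ge n_{t+1}(R-t+1)/(8\alpha)$, and
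\[
  n\ge\frac{(R+1)!}{(8\alpha)^R}\ge\Bigl(\frac{R}{8\mathrm{e}\alpha}\Bigr)^R\ge\Bigl(\frac{R}{22\alpha}\Bigr)^R. \qedhere
\]
\end{proof}

\subsection{The Simulation}

The nodes do not know $R^*$, so they cannot simply wait for $R^*$ rounds. A node that stops too early, on the other hand, may prevent others from resolving their duplicates. Lemma~\ref{lem:duplicates} shows that it is enough to wait for the nodes within distance $2$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We define a full-information machine $\aB_\Delta$. Everything that a node computes is a function of its history, so its neighbours can read it from the next message.

\emph{Alarms.} A node $z$ is \emph{blind} at time $t$ if $|M_r(z)|<\deg(z)$ for all $r\in[t]$. In particular, all nodes are blind at time $0$. If $z$ is blind, its \emph{alarm} is $e_t(z)=3$. Otherwise $e_t(z)$ is the largest of $0$ and the numbers $e_{t-1}(y)-1$, where $y$ ranges over $z$ and those neighbours of $z$ that are running at time $t-1$.

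\emph{Input ports.} Suppose that $z$ ceases to be blind in round $r$. It sorts the $\deg(z)$ messages of that round by a fixed linear order, and uses their positions as input ports. A later message $(h_t(y),i)$ determines $(h_{r-1}(y),i)$, so $z$ can assign every later message to the correct input port.

\emph{Steps.} Each node keeps a simulated state of $\aA_\Delta$, starting with the initial state. A node that is not blind and has simulated $s-1$ steps simulates step $s$ at the end of a round, provided that it knows the state of each neighbour after $s-1$ steps. These states, together with the output ports contained in the messages, determine what it receives in step $s$. Once it has seen a neighbour in a simulated stopping state, it knows all later simulated states of that neighbour.

\emph{Stopping.} Node $z$ stops at time $t\ge1$ if $e_t(z)=0$ and its simulated state at time $t-1$ was a stopping state. This state is its output.

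\medskip
We first claim that if $v$ is blind at time $R$, then all nodes within distance $2$ of $v$ are running at time $R+2$. It suffices to show that $e_t(z)\ge3-j$ whenever $j\in\{0,1,2\}$, node $z$ is within distance $j$ of $v$, and $t\le R+j$. We use induction on $t$. If $t=0$ or $j=0$, then $z$ is blind. Otherwise some node $y$, equal or adjacent to $z$, is within distance $j-1$ of $v$. By induction its alarm is at least $4-j$ up to time $t-1$. So $y$ is running at that time, and $e_t(z)\ge3-j$.

Suppose that a node were blind at time $R^*+1$. By the claim, none of its neighbours would be silent in round $R^*+1$, so two of them would send it the same message. Lemma~\ref{lem:duplicates} would then contradict the maximality of $R^*$. Hence no node is blind at time $R^*+1$, and all alarms are $0$ from time $R^*+3$ on.

The chosen input ports and the true output ports thus form a port numbering $p'$, and the simulated states are those of $\aA_\Delta$ under $p'$. The last message of a node shows its stopping state. By the claim, no neighbour is blind when this message is sent, so it is assigned to the correct port. Induction on $s$ now shows that, by time $R^*+s$, every node has simulated $s$ steps or reached a simulated stopping state. If $\aA_\Delta$ runs for $T$ steps under $p'$, all nodes therefore stop by time $\max\{R^*+T+1,R^*+3\}$. The output is admissible, since $\sA$ is correct for every port numbering.
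\end{proof}

\begin{corollary}\label{cor:upper}
We have $R^*\le50\lambda$, and the upper bounds in \eqref{eq:main}, \eqref{eq:general}, and \eqref{eq:sparse} hold.
\end{corollary}

\begin{proof}
Put $L=\log n$. The second inequality of \eqref{eq:three} gives $R^*\le L/\log\rho\le2.47L$. For fixed $\alpha$, the third gives $R^*\le(1+o(1))L/\log L$. The first gives $R^*\le2\Delta$.

It remains to show that $R^*\le50L/\log Q$, where $Q=2+L/\alpha$. For $Q\le4$ this follows from $R^*\le2.47L$. Let $Q>4$, and suppose that $R^*>50L/\log Q$. We have $L/\alpha\ge Q/2$ and $\log Q\le1.1\sqrt Q$, so $R^*/(22\alpha)\ge\sqrt Q$. The third inequality of \eqref{eq:three} then gives $R^*\le2L/\log Q$, a contradiction.
\end{proof}

\section{Lower Bounds}

We use the bounded form of the bisimulation argument of~\cite{hella}. It follows by induction on $t$; see also \cite[Lemma~5]{lempiainen}.

\begin{fact}\label{fact:view}
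Let $v$ and $v'$ be nodes of two port-numbered graphs in $\F(\Delta)$. If $\beta_t(v)=\beta_t(v')$, then every $\Set$ machine for $\F(\Delta)$ has the same state in $v$ and $v'$ at time $t$.
\end{fact}

Call two port-numbered graphs a \emph{$k$-hard pair} if they contain nodes $v$ and $v'$, respectively, such that $\beta_k(v)=\beta_k(v')$ and $\odd(v)\not\equiv\odd(v')\pmod 2$. No $\Set$ machine solves $\Podd$ on both graphs within $k$ rounds. A $k$-hard pair in $\F(n,\Delta,\alpha)$ therefore shows that $\tau(n,\Delta,\alpha)\ge k$.

Input ports do not affect views, so we only specify output ports. To change the parity of a degree, we \emph{mark} a node by attaching a new leaf to it through an additional, last port. The view of this leaf at time $t$ is a function of the view of its neighbour at time $t$. Consequently, if two marked nodes have the same view at time $t$, their leaves send them the same message in round $t+1$. We can thus ignore the leaves in the inductions below.

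\subsection{Dense Graphs}\label{ssec:dense}

Let $q\ge2$, $r\ge1$, and $N=q^r$. Take the complete bipartite graph whose sides $A$ and $X$ are copies of $\Z_q^r$. Identify the port numbers $[N]$ with $\Z_q^r$, and for $a\in A$ and $x\in X$ set
\[
  \pi(a,x)=a-x,\qquad \pi(x,a)=a-(0,x_1,\dotsc,x_{r-1}).
\]
At every node, this is a bijection between neighbours and ports. For $J\subseteq\Z_q$, let $K(J)$ be obtained by marking the nodes $x\in X$ with $x_r\in J$. The point of the construction is that the mark of $x$ depends only on its last digit, while $\pi(x,a)$ ignores that digit.

\begin{lemma}\label{lem:dense}
Let $0\le t\le2r$. In $K(J)$, the view $\beta_t(a)$ of $a\in A$ is a function of the first $\lceil t/2\rceil$ digits of $a$. The view $\beta_t(x)$ of $x\in X$ is a function of the first $\lfloor t/2\rfloor$ digits of $x$ and of whether $x$ is marked. These functions are the same for all nonempty proper subsets $J$ of $\Z_q$.
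\end{lemma}

\begin{proof}
The case $t=0$ is clear. Assume the statement for some $t<2r$.

Let $s=\lfloor t/2\rfloor$, so that $s\le r-1$. Group the nodes of $X$ by their first $s$ digits and their mark. All nodes of a group have the same view at time $t$, and if $J$ is nonempty and proper, then every group is nonempty. Within a nonempty group the digits $x_{s+1},\dotsc,x_{r-1}$ range freely. So the ports through which the group reaches $a$ are exactly the words that begin with
\[
  a_1,\ a_2-x_1,\ \dotsc,\ a_{s+1}-x_s .
\]
Hence $\beta_{t+1}(a)$ is determined by the first $s+1=\lceil(t+1)/2\rceil$ digits of $a$, in the same way for all nonempty proper $J$.

Now let $s=\lceil t/2\rceil=\lfloor(t+1)/2\rfloor$, and group the nodes of $A$ by their first $s$ digits. The ports through which a group reaches $x$ are exactly the words that begin with $a_1-x_1,\dotsc,a_s-x_s$. This gives the statement for $\beta_{t+1}(x)$.
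\end{proof}

\begin{theorem}\label{thm:dense}
For each $r\ge1$ there is a $2r$-hard pair of graphs with at most $3^{r+1}$ nodes and diameter at most $4$. In particular, the lower bound in \eqref{eq:general} holds.
\end{theorem}

\begin{proof}
Let $q=3$, and consider $K(\{0\})$ and $K(\{0,1\})$. By Lemma~\ref{lem:dense}, a node $a\in A$ has the same view in both at time $2r$. Its odd-degree neighbours are the unmarked ones, and there are $2\cdot3^{r-1}$ and $3^{r-1}$ of them, respectively. For $n\ge9$, take $r=\lfloor\log_3n\rfloor-1$; then $2r\ge1.26\log n-4$. For smaller $n$ the bound is trivial.
\end{proof}

\begin{remark}\label{rem:two}
Let $q=2$ and $J=\emptyset$, so that the graph is complete bipartite with $n=2^{r+1}$ nodes. By Lemma~\ref{lem:dense}, two nodes of $X$ that differ only in the last digit send identical messages to every neighbour for $2r=2\log n-2$ rounds. Thus the bound $R\le2.47\log n$ of Lemma~\ref{lem:duplicates} would be false with any constant below $2$.
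\end{remark}

The same graphs are essentially optimal for approximate counting. A machine \emph{estimates within factor $\kappa$} if every node $v$ always outputs a number $m(v)$ with $m(v)\le\odd(v)\le\kappa\,m(v)$.

\begin{theorem}\label{thm:estimate}
Let $\Delta\ge2$ and $r\ge1$. Some $\Set$ machine for $\F(\Delta)$ estimates within factor $\Delta^{1/r}$ in $2r-1$ rounds. If a $\Set$ machine for $\F(\Delta)$ estimates within factor $\kappa$ in $2r$ rounds, then $\kappa\ge\Delta^{1/r}-2$.
\end{theorem}

\begin{proof}
For the upper bound, let the nodes exchange views. Let $U$ be the set of odd-degree neighbours of $v$. The number of distinct messages that $v$ receives from $U$ in round $t+1$ is
\[
  c_t=\sum_{u\in U}\frac{f_t(v,u)}{d_t(v,u)}\le|U|,
\]
and $v$ can compute it. Lemma~\ref{lem:step}(c), applied twice, gives $d_{t+2}(v,u)\le f_t(v,u)$. So for each $u\in U$,
\[
  \prod_{j=0}^{r-1}\frac{f_{2j}(v,u)}{d_{2j}(v,u)}\ge\frac{d_{2r}(v,u)}{d_0(v,u)}\ge\frac1\Delta .
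\]
The arithmetic mean of these $r$ factors is thus at least $\Delta^{-1/r}$. Summing over $U$, we see that the largest of $c_0,c_2,\dotsc,c_{2r-2}$ is at least $|U|\Delta^{-1/r}$. Node $v$ outputs this number.

For the lower bound, let $q=\lfloor(\Delta-1)^{1/r}\rfloor$. Then $(q+1)^r\ge\Delta$, so it suffices to show that $\kappa\ge q-1$, and we may assume $q\ge2$. Consider $K(J)$ for $|J|=1$ and for $|J|=q-1$. Both graphs are in $\F(\Delta)$, and a node $a\in A$ gives the same output in both. The two values of $\odd(a)$ are $q^{r-1}$ and $(q-1)q^{r-1}$, in some order. Hence $\kappa\ge q-1$.
\end{proof}

\subsection{Templates}\label{ssec:templates}

The graphs $K(J)$ need degree $2^{\Omega(k)}$ to be $k$-hard. For \eqref{eq:main} we need degree $O(k)$ and size $2^{O(k)}$ at the same time. We first achieve this with coloured trees that have loops.

For an odd $D\ge1$, define the set of \emph{symbols}
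\[
  \Sigma_D=\{(0,1),(1,1)\}\cup\{(i\bmod2,\ i):2\le i\le D\}.
\]
The symbol $(c,i)$ has \emph{colour} $c$ and \emph{port} $i$. A \emph{$D$-template} is a rooted tree in which every node has the ports $1,\dotsc,D$. Each edge occupies one port at each of its ends, and each remaining port is a \emph{loop}. Every edge and every loop has a colour. If it has colour $c$ and occupies port $i$, we require $(c,i)\in\Sigma_D$. So only at port $1$ is there a choice of colour.

If an edge $\{z,y\}$ has colour $c$ and occupies port $i$ of $y$, we say that $z$ \emph{receives $(c,i)$ from $y$}. If port $i$ of $z$ is a loop of colour $c$, then $z$ receives $(c,i)$ from itself. A node \emph{misses} the symbols of $\Sigma_D$ that it does not receive. A template is \emph{good} if each node misses at most one symbol of each colour.

We define equivalence relations $\approx_t$ on the nodes of all $D$-templates. Any two nodes are related by $\approx_0$. We have $z\approx_{t+1}y$ if $z\approx_ty$ and the following holds, also with $z$ and $y$ exchanged: whenever $z$ receives a symbol from a node $z_1$, node $y$ receives the same symbol from a node $y_1$ with $z_1\approx_ty_1$.

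The \emph{extension} $H^+$ of a good $D$-template $H$ gives each node the symbols that it misses. For each node $z$ of $H$ and each colour $c$, we do the following.
\begin{enumerate}[label=(\arabic*),noitemsep]
\item Let $(c,j)$ be the symbol of colour $c$ that $z$ misses. If there is none, let $j=1$.
\item Add a child $z^c$ of $z$. The new edge has colour $c$. It occupies port $D+1+c$ of $z$ and port $j$ of $z^c$.
\item Turn the other $D+1$ ports of $z^c$ into loops. If port $1$ is among them, give it colour $c$. The colours of the other loops are forced.
\end{enumerate}

\begin{lemma}\label{lem:extend}
Let $H$ and $H'$ be good $D$-templates.
\begin{enumerate}[noitemsep]
\item $H^+$ is a good $(D+2)$-template with three times as many nodes as $H$. In it, each node of $H$ receives exactly the symbols of $\Sigma_D$.
\item If $z\approx_ty$ for nodes $z$ of $H$ and $y$ of $H'$, then in the extensions $z\approx_{t+1}y$, and $z^c\approx_ty^c$ for both colours $c$.
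\end{enumerate}
\end{lemma}

\begin{proof}
(a) As $D$ is odd, $(c,D+1+c)\in\Sigma_{D+2}$, so $H^+$ is a template. By construction an old node receives exactly $\Sigma_D$, and thus misses $(0,D+1)$ and $(1,D+2)$. A new node $z^c$ receives from its loops every symbol except $(c,j)$ and $(1-c,1)$. In both cases the two symbols have different colours.

(b) We use induction on $t$. The case $t=0$ follows from (a). Let $t\ge1$, and let $z\approx_ty$ in the old templates. Then $z$ and $y$ miss the same symbols there. Hence $z^c$ and $y^c$ use the same port $j$ for the edge to the parent, and they have the same loops. Moreover, $z\approx_{t-1}y$ in the old templates, so by induction $z\approx_ty$ and $z^c\approx_{t-1}y^c$ in the extensions.

The nodes $z^c$ and $y^c$ receive the same symbols from themselves, and the same symbol from their parents. Therefore $z^c\approx_ty^c$.

Now consider a symbol that $z$ receives in $H^+$. If it comes from $z^c$, then $y$ receives it from $y^c$, and we have just seen that $z^c\approx_ty^c$. If it comes from an old node $z_1$, then $y$ receives it from an old node $y_1$ with $z_1\approx_{t-1}y_1$ in the old templates. By induction, $z_1\approx_ty_1$ in the extensions. The same holds with $z$ and $y$ exchanged, so $z\approx_{t+1}y$.
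\end{proof}

Let $H_0$ and $H'_0$ be the $1$-templates that consist of a single node with a loop of colour $0$ and $1$, respectively. Both are good. Let $H_k$ and $H'_k$ be the results of extending them $k$ times. Each extension gives the root one new edge of each colour, so Lemma~\ref{lem:extend} yields the following.

\begin{corollary}\label{cor:templates}
The $(2k+1)$-templates $H_k$ and $H'_k$ have $3^k$ nodes each, and their roots are related by $\approx_k$. The root of $H_k$ has $k+1$ ports of colour $0$, and the root of $H'_k$ has $k$.
\end{corollary}

\subsection{From Templates to Graphs}

It remains to replace colours by marks, and loops by proper edges. We open up the loops in bundles of size $b$. Large bundles keep the graph small, while small bundles keep it sparse.

\begin{theorem}\label{thm:sparse}
Let $k\ge1$.
\begin{enumerate}[noitemsep]
\item Let $1\le b\le2k+1$ and $g=\lceil(2k+1)/b\rceil$. There is a $k$-hard pair of graphs with maximum degree at most $2k+2$, degeneracy at most $b+1$, and at most $2b(3g)^{k+1}$ nodes.
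\item There is a $k$-hard pair of trees with maximum degree at most $2k+2$ and at most $2(2k+2)^{k+1}$ nodes.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $D=2k+1$. Assign distinct pairs $(\gamma_i,\delta_i)\in[g]\times\Z_b$ to the ports $i\in[D]$. Let $W$ be the set of finite words over $[g]$ in which consecutive letters differ, including the empty word $\varepsilon$. For $w\in W$ and $\gamma\in[g]$, obtain $w\cdot\gamma$ by deleting the last letter of $w$ if it is $\gamma$, and by appending $\gamma$ otherwise. Then $(w\cdot\gamma)\cdot\gamma=w$.

Given a $D$-template $H$, we define a possibly infinite graph $\widehat H$ on the tuples $(z,\ell,w,j)$, where $z$ is a node of $H$, $\ell\in\Z_2$, $w\in W$, and $j\in\Z_b$.
\begin{itemize}[noitemsep,label=--]
\item For an edge $\{z,y\}$ of colour $c$, join $(z,\ell,w,j)$ to $(y,\ell+c,w,j)$. The output ports are the ports that the edge occupies in $H$.
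\item For a loop of colour $c$ at port $i$ of $z$, join $(z,\ell,w,j)$ to $(z,\ \ell+c,\ w\cdot\gamma_i,\ \delta_i-j)$. The output port is $i$ at both ends.
\item Mark all tuples with $\ell=1$.
\end{itemize}
The second rule is an involution without fixed points, and different loops lead to different neighbours. So $\widehat H$ is a simple graph with valid output ports. A tuple has the odd degree $D$ if $\ell=0$, and the even degree $D+1$ if $\ell=1$.

\emph{Views.} Apart from a leaf, the neighbours of $(z,\ell,w,j)$ correspond to the edges and loops at $z$. If such an edge or loop delivers $(c,i)$ from $z_1$, the corresponding neighbour has the form $(z_1,\ell+c,\cdot,\cdot)$ and sends through its port $i$. By induction on $t$, it follows that
\[
  z\approx_ty\quad\Longrightarrow\quad\beta_t\bigl((z,\ell,w,j)\bigr)=\beta_t\bigl((y,\ell,w',j')\bigr)
\]
for all $\ell,w,w',j,j'$. Let $v$ and $v'$ be the tuples $(\text{root},0,\varepsilon,0)$ of $\widehat{H_k}$ and $\widehat{H'_k}$. By Corollary~\ref{cor:templates},
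\[
  \beta_k(v)=\beta_k(v'),\qquad\odd(v)=k+1,\qquad\odd(v')=k .
\]

\emph{Size.} Delete all tuples with $|w|>k+1$, together with their leaves, and renumber the ports of any node that loses a neighbour. Along an edge, $|w|$ changes by at most one. So the nodes within distance $k$ of $v$ or $v'$ keep their degrees and ports, and the two finite graphs form a $k$-hard pair. At most $2g^{k+1}$ words remain; this is also true for $g=1$, where $|W|=2$. Including the leaves, each graph has at most $3^k\cdot3\cdot2g^{k+1}\cdot b=2b(3g)^{k+1}$ nodes.

\emph{Degeneracy.} Order the tuples by $|w|$, breaking ties by the depth of $z$ in the template, and put the attached leaves last. Among the edges of the first kind at a tuple, only the one to the parent of $z$ leads to an earlier node. An edge of the second kind leads to an earlier node only if $\gamma_i$ is the last letter of $w$, and this holds for at most $b$ ports $i$.

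(b) Take the pair from (a) for any $b$. Replace each graph by the tree of non-backtracking walks of length at most $k+1$ that start at $v$ or $v'$, respectively. A walk of length at most $k$ inherits the degree and the output ports of its last node, and walks of length $k+1$ are leaves. By induction on $t$, a walk of length at most $k-t$ has the same view at time $t$ as its last node. The trees are therefore a $k$-hard pair, and each has at most $\sum_{s=0}^{k+1}(2k+2)^s\le2(2k+2)^{k+1}$ nodes.
\end{proof}

\begin{corollary}\label{cor:lower}
If $\lambda\ge9$, then $\F(n,\Delta,\alpha)$ contains a $\lfloor\lambda/9\rfloor$-hard pair. The lower bounds in \eqref{eq:main} and \eqref{eq:sparse} hold.
\end{corollary}

\begin{proof}
For $\lambda<9$ the lower bound in \eqref{eq:main} is trivial. Otherwise let $k=\lfloor\lambda/9\rfloor\ge1$, $L=\log n$, and $Q=2+L/\alpha\ge2$. The definition of $\lambda$ gives
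\[
  2k+2\le\Delta,\qquad 9k\le L,\qquad Q^{9k}\le n .
\]
If $\alpha=1$, then $2k+2\le Q$, and the trees of Theorem~\ref{thm:sparse}(b) have at most $Q^{k+2}\le n$ nodes.

If $\alpha\ge2$, apply Theorem~\ref{thm:sparse}(a) with $b=\min\{\alpha-1,2k+1\}$. The degeneracy is at most $\alpha$. Either $g=1$, or $b\ge\alpha/2$ and $g\le1+6k/\alpha$. In both cases $g\le Q$, so the number of nodes is at most
\[
  6k\,(3Q)^{2k}\le Q^{3k}\cdot Q^{6k}\le n .
\]

For \eqref{eq:sparse}, use Theorem~\ref{thm:sparse}(b) with the largest $k$ such that $2(2k+2)^{k+1}\le n$. This $k$ is $(1-o(1))\log n/\log\log n$.
\end{proof}

\subsection{Conclusions}

Corollary~\ref{cor:upper}, Theorem~\ref{thm:dense}, and Corollary~\ref{cor:lower} together prove \eqref{eq:main}--\eqref{eq:sparse}.

The bounds also have a logical reading. Following~\cite{hella}, regard a port-numbered graph as a Kripke model with one proposition for each degree. At a node $v$, the formula $\langle j\rangle\varphi$ says that some neighbour $u$ with $\pi(u,v)=j$ satisfies $\varphi$. The \emph{graded} formula $\langle j\rangle_{\ge m}\varphi$ says that at least $m$ such neighbours do.

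\begin{corollary}\label{cor:logic}
On the port-numbered graphs of $\F(n,\Delta,\alpha)$, every graded formula of modal depth $T$ is equivalent to an ungraded formula of modal depth at most $T+50\lambda$. If $\lambda\ge9$, some graded formula of depth $1$ has no ungraded equivalent of depth at most $\lambda/9$.
\end{corollary}

\begin{proof}
For fixed $\Delta$ and $t$ there are finitely many views $\beta_t$. By induction on $t$, each of them is defined by an ungraded formula of depth at most $t$, and each determines the truth of all such formulas.

It thus suffices for the first claim to show that $\beta_{T+R^*}$ determines the truth of all graded formulas of depth at most $T$. This is clear for $T=0$. For $T\ge1$, no node receives duplicates in round $T+R^*$, by Lemma~\ref{lem:duplicates}. So if two nodes have the same view $\beta_{T+R^*}$, there is a bijection between their neighbours that preserves the senders' ports and the views $\beta_{T-1+R^*}$. The claim follows by induction.

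For the second claim, note that the parity of $\odd(v)$ is defined on $\F(\Delta)$ by a graded formula of depth $1$, and apply Corollary~\ref{cor:lower}.
\end{proof}

\paragraph{Open Questions Related to Constants.}
We have not determined the leading constant for general graphs. For the overhead it lies between $1.26$ and $2.47$. For the number of rounds in which duplicates can occur it lies between $2$ and $2.47$, by Remark~\ref{rem:two}. We do not know whether the two constants are equal.

\paragraph{Open Questions Related to Message Size.}
Our lower bounds allow arbitrarily long messages, and our simulation uses very long ones. It would be interesting to know whether an overhead of $O(\log n)$ rounds can be achieved while adding only polylogarithmically many bits to each message.

\end{document}
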